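# The Price of Avoiding the Determinant: Efficiency Bounds for Matrix-Free Estimation of the Gaussian Spatial Autoregressive Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-score matching and many other scalable estimators of the spatial autoregressive model use the weights matrix only through a few matrix–vector products and low-order traces. They are less efficient than maximum likelihood, and this paper determines how much of the loss is unavoidable. We assume Gaussian errors and regressors, a symmetric weights matrix, and a spatial parameter $0<\lambda<1$. We consider all adaptive randomized estimators that use $k$ products. Efficiency is measured by local asymptotic minimax risk, as $n\to\infty$ with $k$ fixed, when the eigenvectors and $O(\sqrt n)$ eigenvalues of the matrix are unknown.

If the limiting spectrum has a density bounded below on some interval, the smallest possible efficiency loss has exact order $1/k$, so no fixed number of products gives full efficiency. For the spectra of rings and random regular networks, with no traces supplied, we obtain the exact constant. Without regressors the loss is asymptotic to $1/(k\sqrt{1-\lambda^2b^2})$, where $b$ is the spectral edge. For the spectra of lattices of dimension at most three, the loss near the unit root has order $1/(1+k\sqrt{1-\lambda})$, uniformly in $k$ and $\lambda$. An explicit estimator, tuned to the limiting spectrum, attains these bounds. The lower bounds rest on a sharp trace inequality that holds for every way of choosing the products.

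*Keywords:* Computational–statistical trade-off, local asymptotic minimax bound, matrix–vector complexity, score matching, spatial autoregressive model.

## 1 Introduction

The spatial autoregressive (SAR) model of Cliff and Ord (1973) describes responses that interact through a map or a network. For a response vector $y\in\mathbb R^n$, an $n\times p$ regressor matrix $X$ and an $n\times n$ weights matrix $W$, it reads
$$y=\lambda Wy+X\beta+\sigma\varepsilon. \tag{1.1}$$
The benchmark estimator of $\lambda$ maximizes the Gaussian likelihood (Lee, 2004). That likelihood contains $\det(I_n-\lambda W)$, which is expensive for large $n$.

Liang and Zou (2023) remove the determinant by adapting the score matching of Hyvärinen (2005). Their estimator multiplies $W$ by only $p+2$ vectors, and it gives up some efficiency in return. The same exchange is made by the instrumental variable and moment estimators of Kelejian and Prucha (1998, 1999); see Geniaux (2026) for a recent use of determinant-free estimation. Other methods spend more products in order to simulate the determinant or its derivative (Barry and Pace, 1999; Stein et al., 2013; Ubaru et al., 2017). The efficiency of score matching has also been studied in general models (Koehler et al., 2023; Nagai and Yano, 2026). These results concern particular procedures. They leave open whether a better procedure could be fully efficient at the same cost.

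This article answers that question when cost is the number $k$ of products with $W$. We work with symmetric $W$, Gaussian errors and regressors, and $0<\lambda<1$. Let $e_k$ be the largest asymptotic efficiency, relative to maximum likelihood, of any $k$-product estimator. Efficiency is taken in the worst case over the eigenvectors of $W$ and over changes to $O(\sqrt n)$ of its eigenvalues. There are three findings.

(I) If the limiting spectrum has a density bounded below on an interval, then $1-e_k$ has exact order $1/k$. This remains true when any fixed number of traces $\operatorname{tr}W^j$ is supplied free of charge.

(II) For the spectrum of a ring ($d=2$) or a random $d$-regular network, with no traces supplied,
$$1-e_k\sim\frac{2\sigma^2}{2\sigma^2+|\beta|^2}\cdot\frac1{k\sqrt{1-\lambda^2b^2}}\quad(k\to\infty),\qquad b=\frac{2\sqrt{d-1}}d. \tag{1.2}$$
With the two traces used by quasi-score matching, we determine the constant within a factor of two.

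(III) For the spectrum of a lattice of dimension one, two or three, and for $\lambda$ near one, a small efficiency loss $\epsilon$ requires of the order of $1/(\epsilon\sqrt{1-\lambda})$ products, and that many suffice.

The closest lower bounds come from numerical linear algebra. Wimmer et al. (2014) and Meyer et al. (2021) bound the number of random probes needed for the trace of the matrix being queried. Braverman et al. (2020) and Chewi et al. (2023) show that regression and inverse-trace estimation require a number of products growing like the square root of the condition number. Simchowitz et al. (2018) obtain a bound for eigenvector computation that is proportional to the number of eigenvectors. Finding (III) shows that in SAR estimation the number of probes and their depth must be multiplied. We know of no earlier lower bound of this kind for statistical efficiency. The block Krylov reduction of Chewi et al. (2023) does not give it, because it replaces $k$ adaptive products by about $k^2$ nonadaptive ones. Our main tool, Theorem 1, charges for each product once.

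Section 2 defines the class of estimators and constructs one member. Section 3 states the theoretical results, Section 4 compares them with quasi-score matching, and Section 5 concludes. The proofs are in the supplementary material that follows the conclusion.

## 2 Matrix-Free Estimation

Throughout, $W$ is symmetric with eigenvalues in $[-1,1]$. Write $\theta=(\lambda,\beta^\top,\sigma)^\top$, $S(\lambda)=I_n-\lambda W$ and $g_\lambda(w)=w/(1-\lambda w)$. The likelihood score for $\lambda$ is
$$\sigma^{-2}(Wy)^\top\{S(\lambda)y-X\beta\}-\operatorname{tr}g_\lambda(W).$$
Its first term costs one product. Its second term comes from the determinant.

**Definition.** Fix integers $k\ge1$ and $s\ge0$. A *$k$-product estimator* receives $y$, $X$ and $\operatorname{tr}W^j$ for $j\le2s$. It chooses vectors $v_1,\dots,v_k$ in turn and is told $Wv_t$ after each choice. Each choice, and the final estimate, may be any measurable function of what has been seen and of independent random numbers.

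All other computation is free. Quasi-score matching belongs to this class with $k=p+2$ and $s=1$, because it is determined by $y$, $X$, $Wy$, $W^2y$, $WX$, $\operatorname{tr}W$ and $\operatorname{tr}W^2$. The class also contains two-stage least squares, and Monte Carlo or Lanczos approximations to the likelihood with fixed depth and a fixed number of probes.

We next construct the estimator that attains our bounds. It is tuned to a probability measure $\mu$ with infinite support in $[-b,b]$, $b\le1$, which represents the limiting spectrum. Let $p_0=1,p_1,\dots$ be the orthonormal polynomials of $\mu$, with positive leading coefficients, and let $\mathcal P_j$ denote the polynomials of degree at most $j$. For scalar or matrix functions, put $\langle M,N\rangle=\int\operatorname{tr}(M^\top N)\,d\mu$ and $\|M\|^2=\langle M,M\rangle$. Define
$$a_j=\langle g_\lambda,p_j\rangle,\qquad \eta=\sqrt{1-\lambda^2b^2},\qquad \rho=\frac{\lambda b}{1+\eta},\qquad \gamma=\frac{2\sigma^2}{2\sigma^2+|\beta|^2}. \tag{2.1}$$
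Then $\lambda b=2\rho/(1+\rho^2)$, $\eta=(1-\rho^2)/(1+\rho^2)$ and $\rho\le e^{-\eta}$.

Choose an integer $J>s$ with $k'=k-3J-2>0$, and draw independent $\mathcal N(0,I_n)$ vectors $z_0,z_1,\dots$.

*Step 1.* Let $\tilde\lambda$ be the root in $(0,1)$ of
$$\frac{\{S(\lambda)y\}^\top WS(\lambda)y}{|S(\lambda)y|^2}=\frac{z_0^\top Wz_0}{|z_0|^2}, \tag{2.2}$$
or $1/2$ if there is no unique root. Regress $S(\tilde\lambda)y$ on $X$ to obtain $\tilde\beta$ and $\tilde\sigma$. A tilde on a quantity in (2.1) means evaluation at $\tilde\theta$.

*Step 2.* For $t=1,\dots,J$, set
$$\ell_t=\left\lceil\frac{k'(1-\tilde\rho^2)}{1+s(1-\tilde\rho^2)}\,\tilde\rho^{\,2\max(t-s-1,0)}\right\rceil. \tag{2.3}$$
Let $\hat\tau_j=\operatorname{tr}p_j(W)$ for $j\le2s$. For $s<t\le J$ and $j\in\{2t-1,2t\}$, let $\hat\tau_j=\ell_t^{-1}\sum_{l=1}^{\ell_t}z_l^\top p_j(W)z_l$.

*Step 3.* Put $\Psi_j(\theta)=n^{-1}[\sigma^{-2}\{S(\lambda)y-X\beta\}^\top p_j(W)S(\lambda)y-\hat\tau_j]$ and
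$$\hat\lambda=\tilde\lambda+\frac{\tilde\gamma\sum_{j=1}^{2J}\tilde a_j\Psi_j(\tilde\theta)}{2\sum_{j=1}^{2J}\tilde a_j^2}. \tag{2.4}$$

The vectors $Wz_0$ and $Wy,\dots,W^{2J+1}y$ cost $2J+2$ products. All quadratic forms of degree at most $2t$ in a probe $z$ are determined by $z,Wz,\dots,W^tz$. Step 2 therefore costs at most $\sum_t\ell_t\le k'+J$ products, and $\hat\lambda$ is a $k$-product estimator.

The ingredients of (2.4) are known. Linear and quadratic moments are used by Kelejian and Prucha (1999) and Lee (2007), and simulated scores by Stein et al. (2013). Giving fewer probes to higher degrees is the multilevel idea of Giles (2008), and related allocations for traces appear in Han et al. (2018) and Hallman and Troester (2022). Our contribution is the matching lower bound.

## 3 Theoretical Results

### 3.1 A Trace Inequality for Adaptive Products

Starting from vectors $\xi_1,\dots,\xi_m$, products and linear combinations generate vectors $\sum_lf_l(W)\xi_l$. We identify such a vector with the polynomial column $f\in\mathbb R[w]^m$. A *program of length $K$* is a sequence of spaces
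$$V_0=\mathbb R^m,\qquad V_t=V_{t-1}+\operatorname{span}(wu_t),\quad u_t\in V_{t-1},\quad t=1,\dots,K.$$
The inner products that it makes available correspond to the matrix polynomials in
$$\mathcal M(V_K)=\operatorname{span}\{f_1f_2^\top+f_2f_1^\top:f_1,f_2\in V_K\}.$$
Let $\mathcal K_K$ be the union of these spaces over all programs of length $K$. Its elements have degree at most $2K$. Programs may mix probes freely, for example through the recursion $v_{t+1}=Wv_t+\xi_{t+1}$, in which each product deepens all earlier probes at once.

For $d\ge2$, let $\mu_d$ be the Kesten–McKay law, with density $d\sqrt{b^2-w^2}/\{2\pi(1-w^2)\}$ on $[-b,b]$, where $b=2\sqrt{d-1}/d$. It is the limiting spectrum of a row-normalized random $d$-regular network (McKay, 1981). For $d=2$ it is the arcsine law of the ring.

**Theorem 1.** *Let $\mu=\mu_d$. For all $m,K\ge1$, all $s\ge0$ and every $N=\sum_jN_jp_j\in\mathcal K_K$,*
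$$\Big(\sum_{t>s}\operatorname{tr}N_{2t-1}\Big)^2+\Big(\sum_{t>s}\operatorname{tr}N_{2t}\Big)^2\le K\|N\|^2. \tag{3.1}$$

The Cauchy–Schwarz inequality alone gives the factor $mK$ in place of $K$. For $s=0$, equality in (3.1) is attained both by one probe of depth $K$ and by $K$ probes of depth one. No mixing of probes improves on these two extremes.

### 3.2 Efficiency Bounds for Matrix-Free Estimators

**Assumption 1.** In (1.1), $p\ge0$ is fixed and the entries of $X$ and $\varepsilon$ are independent $\mathcal N(0,1)$. The reference parameter $\theta_0$ has $0<\lambda_0<1$ and $\sigma_0>0$.

**Assumption 2.** The reference matrices $W_n^0$ are symmetric with eigenvalues in $[-1,1]$. Their empirical spectral distributions converge weakly to $\mu$, which has infinite support in $[-b,b]$.

A negative $\lambda_0$ is handled by replacing $W$ with $-W$. A random reference matrix independent of $(X,\varepsilon)$ is handled by conditioning. From now on, (2.1) is evaluated at $\theta_0$, and we write $g=g_{\lambda_0}$ and $\bar g=g-\int g\,d\mu$. When $W$ is fully known and $(\beta,\sigma)$ is not, the limiting Fisher information per unit for $\lambda$ is
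$$\mathcal I=(2+|\beta_0|^2/\sigma_0^2)\|\bar g\|^2=2\|\bar g\|^2/\gamma.$$

Let $\mathcal U_n(C)$ consist of the pairs $(\theta,W)$ such that $|\theta-\theta_0|\le C/\sqrt n$ and the eigenvalue list of $W$ is obtained from that of $W_n^0$ by changing at most $C\sqrt n$ entries within $[-1,1]$. The eigenvectors are unrestricted. Define
$$R_k=\lim_{C\to\infty}\liminf_{n\to\infty}\ \inf_{\hat\lambda}\ \sup_{\mathcal U_n(C)}\mathrm E\min\{n(\hat\lambda-\lambda)^2,C\},\qquad e_k=\frac1{\mathcal IR_k}, \tag{3.2}$$
where the infimum is over $k$-product estimators. These estimators may know $\theta_0$, $W_n^0$ and $\mu$.

Some uncertainty about the spectrum is necessary in (3.2), since otherwise the determinant could be stored in advance. Changing $O(\sqrt n)$ eigenvalues moves the spectral distribution by $O(n^{-1/2})$, which is the usual local scale for a nuisance parameter.

**Theorem 2.** *Under Assumptions 1 and 2 with $\mu=\mu_d$ and $b=2\sqrt{d-1}/d$,*
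$$\frac{\gamma\rho^{4s}}\eta\le\liminf_{k\to\infty}k(1-e_k)\le\limsup_{k\to\infty}k(1-e_k)\le\{1+s(1-\rho^2)\}\frac{\gamma\rho^{4s}}\eta.$$
*In particular, (1.2) holds when $s=0$.*

Exact traces thus reduce the constant but leave the order $1/k$ unchanged. The same order holds for a much wider class of spectra.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and that $\mu$ dominates a positive multiple of Lebesgue measure on some interval. Then, for every $s$,*
$$0<\liminf_{k\to\infty}k(1-e_k)\le\limsup_{k\to\infty}k(1-e_k)<\infty.$$
*Moreover, $e_k<1$ for every $k$.*

The next result is uniform in the strength of dependence. It requires a condition at the upper edge of the spectrum.

**Assumption 3.** For some $w_0<1$ and $1\le D<4$, the restriction of $\mu$ to $[w_0,1]$ has a density lying between two positive multiples of $(1-w)^{D/2-1}$.

Nearest-neighbour weights on a $D$-dimensional torus satisfy this condition for $D=1,2,3$.

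**Theorem 4.** *Under Assumptions 1–3, there are $c_1,c_2>0$ and $\lambda_*<1$, depending only on $\mu$, $s$, $\beta_0$ and $\sigma_0$, such that*
$$\frac{c_1}{1+k\sqrt{1-\lambda_0}}\le1-e_k\le\frac{c_2}{1+k\sqrt{1-\lambda_0}}$$
*for all $k\ge1$ and all $\lambda_0\in[\lambda_*,1)$.*

The lower bounds treat $W$ as a black box, and for arbitrary estimators the hard instances are dense rotations. Many estimators, however, use only products, linear combinations, inner products and Gaussian probes. These include quasi-score matching, two-stage least squares and (2.4). For them the eigenvectors are irrelevant. When $s\ge1$, the lower bounds for such estimators already hold over networks formed by adding $O(\sqrt n)$ isolated weighted triangles to $W_n^0$; see Remark 1 in Section S.2.

### 3.3 Attaining the Bounds

The upper bounds in Theorems 2–4 all follow from one result about (2.4). That estimator uses $\mu$ but not $\theta_0$. Define its efficiency $\hat e$ by (3.2), with the infimum removed and with $\limsup$ in place of $\liminf$.

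**Theorem 5.** *Under Assumptions 1 and 2,*
$$1-\hat e\le4\rho^{4J}+c_\mu\frac{\gamma\{1+s(1-\rho^2)\}}{(k-3J-2)\eta}.$$
*Here one may take $c_\mu=5/2$ for every $\mu$, and $c_\mu=\rho^{4s}$ in the setting of Theorem 2.*

Truncation at degree $2J$ causes no first-order bias, because each $\Psi_j$ is centred at the true parameter for every $W$. Its only cost is the geometrically small term $4\rho^{4J}$. The loss of order $1/k$ comes from the noise in the simulated traces.

## 4 Comparison with Quasi-Score Matching

Theorem 3 shows that quasi-score matching could not have been fully efficient at its cost. A substantial part of its loss can nevertheless be avoided. To see this, take the ring without regressors, so that $k=2$ and $s=1$.

Consider an estimating function $\varepsilon^\top a(W)\varepsilon-\operatorname{tr}a(W)$ with $\int a\,d\mu=0$. By the sandwich formula, its efficiency is $\langle a,\bar g\rangle^2/(\|a\|^2\|\bar g\|^2)$. On the ring, $\bar g$ is proportional to $\sum_{j\ge1}\rho^jp_j$.

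The two quasi-score matching equations span the quadratics that vanish at $1/\lambda_0$. Eliminating $\sigma$ leaves $a\propto(1+\rho^4)p_1-\rho(1+\rho^2)p_2$, whose efficiency is
$$\frac{(1-\rho^2)^3}{(1+\rho^4)^2+\rho^2(1+\rho^2)^2}.$$
The choice $a=p_1+\rho p_2$, a weighting of the moments of Kelejian and Prucha (1999), needs the same two products and two traces. Its efficiency is $1-\rho^4$.

Table 1: Asymptotic efficiencies on the ring, computed from the two formulas above.

| $\lambda_0$ | 0.60 | 0.80 | 0.96 |
|---|---|---|---|
| Quasi-score matching | 0.604 | 0.278 | 0.027 |
| $a=p_1+\rho p_2$ | 0.988 | 0.938 | 0.684 |

## 5 Conclusion

For the Gaussian SAR model with a symmetric black-box weights matrix, the trade-off between computation and efficiency is a property of the estimation problem itself. Under the spectral conditions of Section 3, the unavoidable loss has order $1/k$, and on low-dimensional lattices its constant grows like $(1-\lambda)^{-1/2}$.

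The constant is exact only for Kesten–McKay spectra with no traces supplied. Finding it for the planar lattice, or for $s\ge1$, remains open. The bounds do not cover methods that read individual entries of $W$, such as sparse factorization, or budgets that grow with $n$.

## Supplementary Material

### S.1 Proof of Theorem 1

The orthonormal polynomials of $\mu_d$ are the normalized distance polynomials of the $d$-regular tree. They satisfy $p_1=\sqrt d\,w$ and
$$wp_1=\tfrac b2p_2+d^{-1/2},\qquad wp_j=\tfrac b2(p_{j+1}+p_{j-1})\quad(j\ge2). \tag{S.1}$$
Put $w=b(\zeta+\zeta^{-1})/2$. In this section $O(\cdot)$ refers to $\zeta\to\infty$. The second recurrence gives $p_j=\psi\zeta^j+\chi\zeta^{-j}$ for $j\ge1$, where
$$\psi=\frac{p_2-p_1/\zeta}{\zeta^2-1},\qquad\chi=\frac{\zeta^2(\zeta p_1-p_2)}{\zeta^2-1}.$$
The function $\psi$ has a finite nonzero limit. The first recurrence gives $\zeta p_1-p_2=2/(b\sqrt d)-p_1/\zeta=O(1)$. Hence
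$$p_j=\psi\zeta^j+O(1)\qquad(j\ge1). \tag{S.2}$$

*Step 1: one factor for each product.* We construct real rank-one orthogonal projections $P_1,\dots,P_K$ such that
$$L_t(\zeta)=(I-P_1+\zeta P_1)\cdots(I-P_t+\zeta P_t)$$
satisfies $L_t^{-1}f=O(1)$ for all $f\in V_t$. Products of this form go back to Potapov (1955).

The claim holds for $L_0=I$. Suppose it holds at $t-1$. Then $L_{t-1}^{-1}u_t=x+O(1/\zeta)$ for some $x\in\mathbb R^m$. Choose $P_t$ with $P_tx=x$. Since $L_t^{-1}=(I-P_t+P_t/\zeta)L_{t-1}^{-1}$, the bound persists on $V_{t-1}$. Also,
$$L_t^{-1}wu_t=w(I-P_t+P_t/\zeta)\{x+O(1/\zeta)\}=O(1),$$
which completes the induction.

Write $L=L_K$ and $\Theta=LL^\top$. We have $L^{-1}=O(1)$ and $L^{-1}NL^{-\top}=O(1)$. The matrices $L$ and $L^\top$ are unitary on $|\zeta|=1$, and $\det\Theta=\zeta^{2K}$. Because $L(\pm1)$ is real orthogonal, $\Theta(\pm1)=I$.

*Step 2: reproducing kernels.* Let $\mathcal H$ be the space of real matrix polynomials $\Phi(\zeta)$ with $\Phi(0)=0$ and $L^{-1}\Phi L^{-\top}=O(1)$. For real Laurent polynomials, put $[\Phi,\Phi']=\sum_j\operatorname{tr}(\Phi_j^\top\Phi_j')$, where the subscript denotes the coefficient of $\zeta^j$. This is the $L^2$ inner product on the unit circle, so it is preserved by $\Phi\mapsto L^{-1}\Phi L^{-\top}$.

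If $\Phi\in\mathcal H$, then $L^{-1}\Phi L^{-\top}$ contains no positive powers of $\zeta$. Therefore
$$[\Phi,\zeta^l\Theta]=[L^{-1}\Phi L^{-\top},\zeta^lI]=0\qquad(l\ge1). \tag{S.3}$$
For $\omega=\pm1$, define
$$H_\omega(\zeta)=\frac{\omega\zeta\{I-\Theta(\zeta)\}}{1-\omega\zeta}=\sum_{l\ge1}\omega^l\zeta^l\{I-\Theta(\zeta)\},$$
where the last expression is a formal power series. This is a polynomial because $\Theta(\omega)=I$. It lies in $\mathcal H$ because $L^{-1}(I-\Theta)L^{-\top}=O(1)$. By (S.3),
$$[\Phi,H_\omega]=\operatorname{tr}\Phi(\omega)\qquad(\Phi\in\mathcal H).$$
Applying this identity to the kernels themselves gives $[H_1,H_{-1}]=\operatorname{tr}H_1(-1)=0$ and
$$[H_\omega,H_\omega]=\omega\operatorname{tr}\frac{d\Theta}{d\zeta}(\omega)=\omega\frac{d\log\det\Theta}{d\zeta}(\omega)=2K.$$
Bessel's inequality now yields
$$\{\operatorname{tr}\Phi(1)\}^2+\{\operatorname{tr}\Phi(-1)\}^2\le2K[\Phi,\Phi]\qquad(\Phi\in\mathcal H). \tag{S.4}$$

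*Step 3: conclusion.* Take $\Phi=\sum_{j>2s}N_j\zeta^{j-2s}$. By (S.2), $\Phi=\zeta^{-2s}\psi^{-1}N+O(1)$, so $\Phi\in\mathcal H$. The left side of (S.4) is twice the left side of (3.1), and $[\Phi,\Phi]\le\|N\|^2$. ∎

### S.2 Reduction to Matrix Polynomials

Let $m=1+p+k$, and let $\mathbf e_0,\dots,\mathbf e_{m-1}$ be the standard basis of $\mathbb R^m$. Put $\mathbf c=(\sigma,\beta^\top,0,\dots,0)^\top$. Let $A_\theta(w)$ be the identity matrix with its first row replaced by $\mathbf c^\top/(1-\lambda w)$. At $\theta=\theta_0$, write $A=A_{\theta_0}$ and
$$M^*=A^\top MA,\qquad B=\frac{\mathbf e_0\mathbf c^\top+\mathbf c\mathbf e_0^\top}{2\sigma_0},\qquad G=\bar gB.$$
Then $\operatorname{tr}B=1$ and $\|G\|^2=\|\bar g\|^2/\gamma=\mathcal I/2$. Let $\mathcal S$ be the finite-dimensional space of symmetric $m\times m$ matrix polynomials of degree at most $2k$. Since $\mu$ has infinite support, $M\mapsto\|M^*\|$ is a norm on $\mathcal S$.

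**Lemma 1.** *Under Assumptions 1 and 2, there is $M$ in the closure of $\mathcal K_k$ in $\mathcal S$ such that*
$$\operatorname{tr}M^*\in\mathcal P_{2s},\qquad\|M^*\|\le\|G\|,\qquad\|G-M^*\|^2\le(1-e_k)\|G\|^2.$$

*Proof. Step 1: only inner products matter.* We use a familiar rotation argument; compare Simchowitz et al. (2018), Lu (2021) and Chewi et al. (2023). Draw a Haar orthogonal matrix $U$ and run the given estimator on $(UWU^\top,Uy,UX)$. The model and $\mathcal U_n(C)$ are invariant under rotation, so the maximal risk does not increase.

This procedure evaluates $U$ on the columns of $(y,X)$, then $U^\top$ on each query $v_t$, and then $U$ on $WU^\top v_t$. At any stage, these evaluations determine $U$ on a subspace $E$. Given the past, $U$ is uniform among the orthogonal matrices with that restriction. We may therefore generate $U$ only as needed:

- To evaluate $U$ on a unit vector orthogonal to $E$, draw a uniform unit vector in $(UE)^\perp$ from private randomness.
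- To evaluate $U^\top$ on the normalized component of $v_t$ orthogonal to $UE$, use the normalized projection onto $E^\perp$ of a fresh standard Gaussian vector $z_t$.

Each actual query $U^\top v_t$ is then a linear combination of the $m$ columns of $(y,X,z_1,\dots,z_k)$ and of earlier products. Its coefficients, and every vector shown to the estimator, depend only on private randomness and on inner products among those vectors.

In an eigenbasis of $W$, with eigenvalues $w_i$, the rows $r_i$ of $(y,X,z_1,\dots,z_k)$ are independent $\mathcal N\{0,A_\theta(w_i)A_\theta(w_i)^\top\}$. Define a random linear functional on $\mathcal S$ by
$$Q_n(M)=n^{-1}\sum_ir_i^\top M(w_i)r_i.$$
The modified estimator chooses a program adaptively. At stage $t$ it observes only the restriction of $Q_n$ to $\mathcal M(V_t)$.

*Step 2: a parametric subfamily.* Consider the differences
$$\Delta f=\sum_{j=0}^{2s+1}(-1)^j\binom{2s+1}jf(x+jx'),$$
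with all nodes in $[-1,1]$. A smooth function annihilated by all of them belongs to $\mathcal P_{2s}$. The space $\{\operatorname{tr}M^*:M\in\mathcal S\}$ is finite-dimensional. Hence there are finitely many differences $\Delta_l$ whose joint vanishing on $\operatorname{tr}M^*$ implies $\operatorname{tr}M^*\in\mathcal P_{2s}$. Each $\Delta_l f$ is the sum of $f$ over a positive list of nodes minus its sum over a negative list. The two lists have equal lengths and equal power sums up to order $2s$.

Let the parameter $u$ consist of $u_\theta\in\mathbb R^{p+2}$, with first coordinate $u_\lambda$, and one coordinate $u_l$ for each $\Delta_l$. For $|u|\le C'$, take $\theta=\theta_0+u_\theta/\sqrt n$. Replace a fixed set of eigenvalues of $W_n^0$ by $\lceil C'\sqrt n\rceil+\lfloor u_l\sqrt n\rfloor$ copies of the $l$th positive list and $\lceil C'\sqrt n\rceil-\lfloor u_l\sqrt n\rfloor$ copies of the $l$th negative list, for every $l$. This family lies in $\mathcal U_n(C)$ for large $C$. The supplied traces do not depend on $u$.

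Put $Y_n=\sqrt n(Q_n-\mathrm E_{u=0}Q_n)$. Then $\mathrm E_uY_n(M)\to u^\top\Lambda(M)$, where the coordinates of $\Lambda(M)$ are
$$2\int\operatorname{tr}(M^*A^{-1}\partial_\theta A)\,d\mu\qquad\text{and}\qquad\Delta_l\operatorname{tr}M^*. \tag{S.5}$$

*Step 3: convergence in total variation.* Fix $u$, and let $\kappa_{ij}$ be the eigenvalues of $A_\theta(w_i)^\top M(w_i)A_\theta(w_i)$. The characteristic function of $Y_n-\mathrm E_uY_n$ at $M$ is
$$\prod_{i,j}(1-2\mathrm i\kappa_{ij}/\sqrt n)^{-1/2}e^{-\mathrm i\kappa_{ij}/\sqrt n}\longrightarrow e^{-\|M^*\|^2}.$$
For large $n$, uniformly in $M$, we have $\max\kappa_{ij}^2\le c\|M^*\|^2$ and $\sum\kappa_{ij}^2\ge n\|M^*\|^2/2$, with $c$ a constant. By concavity of $\log(1+x)$, the modulus of the characteristic function satisfies
$$\prod_{i,j}(1+4\kappa_{ij}^2/n)^{-1/4}\le(1+4c\|M^*\|^2/n)^{-n/(8c)}.$$
This bound decreases in $n$ and is eventually integrable over $\mathcal S$. Fourier inversion and Scheffé's lemma show that $Y_n$ converges in total variation to a Gaussian functional $Y$ with
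$$\mathrm E_uY(M)=u^\top\Lambda(M),\qquad\operatorname{Var}Y(M)=2\|M^*\|^2.$$
For bounded losses we may thus replace $Y_n$ by $Y$, uniformly over estimators.

*Step 4: the Bayes bound.* Give $u$ the prior $\mathcal N(0,\tau^2I)$ in the limit experiment. At each stage, the next observed linear functionals are determined by the past. By induction, the posterior is the Gaussian conditional law given the realized functionals, as if they had been fixed in advance. The posterior variance of $u_\lambda$ is its least linear prediction error, so it is at least
$$v_\tau=\inf_{M\in\mathcal K_k}\{2\|M^*\|^2+\tau^2|\Lambda(M)-\iota|^2\},$$
where $\iota$ is the unit vector of the coordinate $u_\lambda$.

By Anderson's lemma, the Bayes risk for the loss $\min(x^2,c')$ is at least $\mathrm E\min(v_\tau Z^2,c')$, with $Z\sim\mathcal N(0,1)$. Restricting the prior integral to $|u|\le C'$ loses at most $c'\mathrm P(|u|>C')$. Apply Step 3 with dominated convergence in $u$. Then let $C$, $C'$ and $c'$ tend to infinity, in that order. This gives $R_k\ge v_\tau$ for every $\tau$.

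If $R_k=\infty$, take $M=0$. Otherwise, near-minimizers in $v_\tau$ stay bounded as $\tau\to\infty$. A limit point $M$ lies in the closure of $\mathcal K_k$ and satisfies $\Lambda(M)=\iota$ and $2\|M^*\|^2\le R_k$. In particular, $\operatorname{tr}M^*\in\mathcal P_{2s}$.

For the parameters $\lambda$, $\sigma$ and $\beta_j$, the matrix $\sigma_0A^{-1}\partial A$ equals $g\,\mathbf e_0\mathbf c^\top$, $\mathbf e_0\mathbf e_0^\top$ and $\mathbf e_0\mathbf e_j^\top$, respectively. Hence (S.5) gives $2\langle M^*,gB\rangle=1$ and $\langle M^*,B\rangle=0$. It follows that $2\langle M^*,G\rangle=1$, and
$$e_k\le\frac1{4\|G\|^2\|M^*\|^2}=\frac{\langle M^*,G\rangle^2}{\|G\|^2\|M^*\|^2}.$$
Finally, rescale $M$ so that $M^*$ is the orthogonal projection of $G$ onto the line it spans. ∎

**Remark 1.** Step 1 is unnecessary for estimators that already use only inner products. A triangle with edge weights $x/2$, $0\le x\le1$, has eigenvalues $x,-x/2,-x/2$. Using such triangles in Step 2 replaces $f(x)$ by $f(x)+2f(-x/2)$. This multiplies the $j$th Taylor coefficient by $1+2(-1/2)^j$, which vanishes only for $j=1$. Since $\operatorname{tr}M^*$ is analytic, Step 2 remains valid when $s\ge1$. Appending $O(\sqrt n)$ units does not change any limit in the proof.

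### S.3 Lower Bounds in Theorems 2–4

Let $T_J$ be the Chebyshev polynomial of degree $J\ge1$, and put
$$\pi_J(w)=\frac{T_J(w/b)}{T_J\{1/(\lambda_0b)\}},\qquad g_J=\bar g\,(1-\pi_J).$$
Since $\pi_J(1/\lambda_0)=1$, we have $g_J\in\mathcal P_J$. The denominator of $\pi_J$ is $(\rho^J+\rho^{-J})/2$, so
$$|\pi_J|\le\min(1,2\rho^J)\ \text{ on }[-b,b],\qquad\|g_J-\bar g\|\le2\rho^J\|\bar g\|. \tag{S.6}$$
Call a linear functional $h$ on polynomials *admissible* if it vanishes on $\mathcal P_{2s}$ and $h(\operatorname{tr}N)^2\le K\|N\|^2$ for all $m$, $K$ and $N\in\mathcal K_K$.

**Lemma 2.** *If $h$ is admissible and $J\ge\max(s,1)$, then*
$$\sqrt{1-e_k}\ge\frac{\sqrt\gamma\,|h(g_J)|}{\|\bar g\|\sqrt{k+J}}-c_0\rho^J,$$
*where $c_0$ depends only on $|\beta_0|/\sigma_0$.*

*Proof.* Take $M$ from Lemma 1. Let $F=\pi_J\mathbf e_0\mathbf c^\top/\sigma_0$ and $A_J=A(I-F)$. The matrix $A_J$ is $A$ with its first row multiplied by $1-\pi_J$, so it is a polynomial. Put
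$$M_J=A_J^\top MA_J,\qquad N=g_JB-M_J,\qquad K=k+J.$$

We first check that $N$ lies in the closure of $\mathcal K_K$. Suppose that $M$ comes from a program with queries $u_t$. Use $J$ products to generate $\mathcal P_J\mathbf c$. The resulting space contains $g_J\mathbf c$ and $A_J^\top\mathbb R^m$. Then make the queries $A_J^\top u_t$. The final space contains $\mathbf e_0$, $g_J\mathbf c$ and $A_J^\top V_k$, so $N\in\mathcal K_K$. Passing to limits covers the general case.

Next, $M_J-M^*=-F^\top M^*-M^*F+F^\top M^*F$ is a sum of three matrices of rank at most one. Write $f=\operatorname{tr}(M_J-M^*)$. By (S.6) and Lemma 1,
$$\|M_J-M^*\|\le c\rho^J\|G\|,\qquad\|f\|\le c\rho^J\|G\|,$$
with $c$ depending only on $|\mathbf c|/\sigma_0$.

Because $\operatorname{tr}M^*\in\mathcal P_{2s}$, we have $f\in\mathcal P_{2K}$ and $h(g_J)=h(\operatorname{tr}N)+h(f)$. For $m=1$, the set $\mathcal K_K$ equals $\mathcal P_{2K}$. Admissibility therefore gives
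$$|h(g_J)|\le\sqrt K(\|N\|+\|f\|)\le\sqrt K\{\sqrt{1-e_k}+(2+2c)\rho^J\}\|G\|.$$
Substituting $\|G\|=\|\bar g\|/\sqrt\gamma$ proves the lemma. ∎

**Lower bound in Theorem 2.** Since $(1-\lambda_0w)g=w$, (S.1) gives $a_j=\lambda_0b(a_{j+1}+a_{j-1})/2$ for $j\ge2$. Square summability forces
$$a_j=a_1\rho^{j-1}\quad(j\ge1),\qquad\|\bar g\|^2=a_1^2/(1-\rho^2). \tag{S.7}$$
Here $a_1>0$ because $g$ is increasing. By Theorem 1 and the Cauchy–Schwarz inequality,
$$h(f)=(1+\rho^2)^{-1/2}\sum_{t>s}\{\langle f,p_{2t-1}\rangle+\rho\langle f,p_{2t}\rangle\}$$
is admissible. Replacing the coefficients of $g_J$ of degrees $1,\dots,J$ by $a_1,\dots,a_J$ changes $h(g_J)$ by at most $\sqrt J\|g_J-\bar g\|$, which tends to zero. Hence, as $J\to\infty$,
$$\frac{h(g_J)^2}{\|\bar g\|^2}\longrightarrow\rho^{4s}\frac{1+\rho^2}{1-\rho^2}=\frac{\rho^{4s}}\eta.$$
Apply Lemma 2 with $J=\lceil\sqrt k\rceil$ and let $k\to\infty$. ∎

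**Lower bound in Theorem 3.** Let $\nu_{x',x}$ be the arcsine law on $[x',x]$, and let $\Pi$ be its orthogonal projection onto $\mathcal P_{2s}$. Define $h_{x',x}(f)=f(x)-(\Pi f)(x)$.

Programs are unchanged by an affine change of the variable $w$, so Theorem 1 with $d=2$ applies to $\nu_{x',x}$. The nonconstant orthonormal polynomials of this law equal $\sqrt2$ at $x$ and are bounded by $\sqrt2$ on $[x',x]$. Consequently, for $N\in\mathcal K_K$,
$$h_{x',x}(\operatorname{tr}N)^2\le4K\int\operatorname{tr}(N^2)\,d\nu_{x',x},\qquad|(\Pi f)(x)|\le(4s+1)\int|f|\,d\nu_{x',x}. \tag{S.8}$$
Draw $x'<x$ independently and uniformly from two disjoint intervals. Denote the averages of $h_{x',x}$ and $\nu_{x',x}$ by $\bar h$ and $\bar\nu$. If $\bar\nu\le c_*\mu$, Jensen's inequality shows that $h=\bar h/\sqrt{4c_*}$ is admissible.

Choose both intervals inside the interval of the theorem. The density of $\bar\nu$ is
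$$\pi^{-1}\,\mathrm E\{(w-x')^{-1/2}1_{w>x'}\}\;\mathrm E\{(x-w)^{-1/2}1_{w<x}\}. \tag{S.9}$$
It is bounded and supported in that interval, so a finite $c_*$ exists. By (S.7), applied after the affine change, all nonconstant coefficients of $g$ under $\nu_{x',x}$ are positive. Thus $\bar h(\bar g)>0$. Also $\bar h(g_J)\to\bar h(\bar g)$ by uniform convergence.

Lemma 2 with $J=\lceil\sqrt k\rceil$ gives $\liminf k(1-e_k)>0$. Since $e_k$ is nondecreasing in $k$, it follows that $e_k<1$ for every $k$. ∎

**Lower bound in Theorem 4.** Here $b=1$. Put $\delta=1-\lambda_0$, so that $\delta\le\eta^2\le2\delta$. The constants $c,C$ below do not depend on $k$, $J$ or $\delta$.

In the preceding construction, draw $x'$ from $[w_0,(1+w_0)/2]$ and $x$ from $[1-2\delta,1-\delta]$. By (S.9), the density of $\bar\nu$ is at most $C(1-w)^{-1/2}$ on $[w_0,1-\delta]$ and is zero elsewhere. Assumption 3 therefore permits $c_*=C\delta^{-(D-1)/2}$.

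Since $1-\lambda_0w=\delta+\lambda_0(1-w)$ and $1\le D<4$, for small $\delta$ we have
$$g(x)\ge c/\delta,\qquad\int|g|\,d\mu+\int|g|\,d\nu_{x',x}\le C\delta^{-1/2},\qquad\|\bar g\|^2\le C\delta^{D/2-2}.$$
If $2\rho^J\le1/2$, then (S.6) and (S.8) give $\bar h(g_J)\ge c/\delta$ for small $\delta$. Hence
$$\frac{h(g_J)^2}{\|\bar g\|^2}\ge c\,\delta^{-2}\,\delta^{(D-1)/2}\,\delta^{2-D/2}\ge\frac c\eta.$$
Take $J=\lceil\kappa(k+1/\eta)\rceil$ with $\kappa\ge s+2$. Because $\rho\le e^{-\eta}$, Lemma 2 gives
$$\sqrt{1-e_k}\ge\frac c{\sqrt{(\kappa+2)(1+k\eta)}}-c_0e^{-\kappa(1+k\eta)}.$$
We have $\sqrt v\,e^{-\kappa v}\le e^{-\kappa}$ for $v\ge1$. A large fixed $\kappa$ thus makes the second term at most half of the first, uniformly in $k$ and $\eta$. ∎

### S.4 Proof of Theorem 5 and the Upper Bounds

It suffices to consider an arbitrary sequence $(\theta_n,W_n)\in\mathcal U_n(C)$. Its empirical spectral distributions converge to $\mu$. Gaussian quadratic forms with bounded operator norm, divided by $n$, differ from their means by $O_P(n^{-1/2})$.

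*The pilot.* The vector $S(\lambda_n)y$ is isotropic Gaussian. Thus, at $\lambda=\lambda_n$, both sides of (2.2) equal $n^{-1}\operatorname{tr}W_n+O_P(n^{-1/2})$. The derivative of the left side is $-2$ times the covariance of $w$ and $g_\lambda(w)$, under weights proportional to the squared eigencoordinates of $S(\lambda)y$. Both functions are increasing, so this derivative is negative. Near $\lambda_0$ it converges uniformly in probability to a strictly negative function. Hence $\tilde\lambda-\lambda_n=O_P(n^{-1/2})$, and the same rate follows for $\tilde\beta$ and $\tilde\sigma$.

*The expansion.* For $j\ge1$, the limit in probability of $\partial_\lambda\Psi_j$ is
$$-\sigma_0^{-2}\{(|\beta_0|^2+\sigma_0^2)a_j+\sigma_0^2a_j\}=-2a_j/\gamma.$$
The derivatives in $\beta$ and $\sigma$ have limits proportional to $\int p_j\,d\mu=0$. These limits hold uniformly on shrinking neighbourhoods of $\theta_0$. Also $\Psi_j(\theta_n)=O_P(n^{-1/2})$. With $q=\sum_{j=1}^{2J}a_jp_j$, we obtain
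$$\sqrt n(\hat\lambda-\lambda_n)=\frac{\gamma}{2\|q\|^2}(Z_n-Z_n')+o_P(1),$$
where
$$Z_n=\frac{\varepsilon^\top q(W_n)(X\beta_n/\sigma_n+\varepsilon)-\operatorname{tr}q(W_n)}{\sqrt n},\qquad Z_n'=\frac{\sum_ja_j\hat\tau_j-\operatorname{tr}q(W_n)}{\sqrt n}.$$

*The variance.* We have $\mathrm EZ_n^2\to2\|q\|^2/\gamma$. Given $(y,X,z_0)$, the variable $Z_n'$ is centred, so it is uncorrelated with $Z_n$. Put $\alpha_t=a_{2t-1}^2+a_{2t}^2$. Only finitely many allocations (2.3) are possible. For each of them, independence of the probes and orthogonality of the $p_j$ show that the conditional variance of $Z_n'$ is
$$2\sum_{s<t\le J}\alpha_t/\ell_t+o(1).$$
By (2.3) and bounded convergence, $\limsup\mathrm EZ_n'^2\le2\Omega$, where
$$\Omega=\frac{1+s(1-\rho^2)}{k'(1-\rho^2)}\sum_{t>s}\alpha_t\rho^{-2(t-s-1)}.$$
The limiting truncated risk is therefore at most $\gamma(\|q\|^2+\gamma\Omega)/(2\|q\|^4)$. Since $q$ is the projection of $\bar g$ onto $\mathcal P_{2J}$, (S.6) gives
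$$\hat e\ge\frac{\|q\|^4}{\|\bar g\|^2(\|q\|^2+\gamma\Omega)}\ge\frac{\|q\|^2-\gamma\Omega}{\|\bar g\|^2}\ge1-4\rho^{4J}-\frac{\gamma\Omega}{\|\bar g\|^2}.$$

*Evaluation of $\Omega$.* For $\mu_d$, (S.7) gives $\alpha_t=\|\bar g\|^2(1-\rho^4)\rho^{4(t-1)}$. The sum in $\Omega$ then equals $(1+\rho^2)\rho^{4s}\|\bar g\|^2$.

For general $\mu$, (S.6) gives $\sum_{t'\ge t}\alpha_{t'}\le4\rho^{4(t-1)}\|\bar g\|^2$ for $t\ge2$. Summation by parts bounds the sum in $\Omega$ by
$$\sum_{t\ge1}\alpha_t\rho^{-2(t-1)}\le\Big\{1+4(1-\rho^2)\sum_{t\ge2}\rho^{2(t-1)}\Big\}\|\bar g\|^2=(1+4\rho^2)\|\bar g\|^2\le\tfrac52(1+\rho^2)\|\bar g\|^2.$$
Since $(1+\rho^2)/(1-\rho^2)=1/\eta$, Theorem 5 follows.

*The remaining upper bounds.* We have $e_k\ge\hat e$. Taking $J=\lceil\sqrt k\rceil$ proves the upper bounds in Theorems 2 and 3. For Theorem 4, take $J=\lfloor k/6\rfloor$ when $k\ge12(s+1)$. Then $k'\ge k/3$ and $\rho^{4J}\le e^{-k\eta/3}$, so $1-e_k\le C/(k\eta)$. Combining this with the trivial bound $1-e_k\le1$, which also covers smaller $k$, completes the proof. ∎
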